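\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\T}{{\mathsf{T}}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bO}{\boldsymbol{O}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bla}{\boldsymbol{\lambda}}
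\newcommand{\bxi}{\boldsymbol{\xi}}

\title{The estimation error of first order methods\\ by round elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many high-dimensional estimators access the data matrix only through a few matrix-vector products. How accurate can they be? Celentano, Montanari and Wu answered this question for regression with Gaussian design and for low-rank matrix estimation in Gaussian noise. Their proof, and the simpler one later found by Montanari and Wu, convert the algorithm to approximate message passing and then invoke the state evolution theorem.

We give a direct proof that needs neither step. The first product computed by an algorithm can be traded for one Gaussian observation of the signal, and the rest of the algorithm can then be run on a new instance of the same problem. After all products have been removed, the theorem is the law of large numbers. The argument gives existence of the limiting error, the lower bound, and matching algorithms. It covers both models at once, for any fixed rank, under the original second moment assumptions.
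\end{abstract}

\section{Introduction}

Gradient descent, proximal methods and nonlinear power iteration share a common form. They alternate between multiplying by a data matrix $\bX\in\R^{n\times p}$, or by its transpose, and applying a function to each coordinate. It is natural to ask: \emph{how small an estimation error can be reached with a given number of products?}

Celentano, Montanari and Wu \cite{CMW20} determined the answer, as $n,p\to\infty$ with $n/p\to\delta\in(0,\infty)$, in two models.
\begin{description}
\item[High-dimensional regression.] The entries of $\bX$ are i.i.d.\ $\N(0,1/n)$. One observes $\bX$ and the responses $y_i=h((\bX\bth)_i,w_i)$, where $\bth\in\R^p$ is unknown and $w_i$ is noise. In this model we put $r=1$.
\item[Low-rank matrix estimation.] One observes $\bX=\frac1n\bla\bth^\T+\bZ$, where $\bla\in\R^{n\times r}$ and $\bth\in\R^{p\times r}$ are unknown, and the entries of $\bZ$ are i.i.d.\ $\N(0,1/n)$. In this model we put $\by=0$.
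\end{description}
The statistician also holds side information $\bu\in\R^{n\times r}$ and $\bv\in\R^{p\times r}$. A \emph{general first order method} (GFOM) computes $\bv^1,\bu^1,\bv^2,\dots$, each with $r$ columns, by
\begin{equation}\label{eq:gfom}
\begin{aligned}
\bv^{s+1}&=\bX^\T F^{(1)}_s(\bu^1,\dots,\bu^s;\by,\bu)+F^{(2)}_s(\bv^1,\dots,\bv^s;\bv), && s\ge0,\\
\bu^{s}&=\bX G^{(1)}_s(\bv^1,\dots,\bv^s;\bv)+G^{(2)}_s(\bu^1,\dots,\bu^{s-1};\by,\bu), && s\ge1.
\end{aligned}
\end{equation}
All functions act row by row. After $t$ iterations, that is, $2t-1$ products, the output is $\hat\bth^t=G_*(\bv^1,\dots,\bv^t;\bv)$. The main result of \cite{CMW20} bounds the error of $\hat\bth^t$ from below by the Bayes risk in an $r$-dimensional Gaussian channel, whose signal-to-noise ratio obeys an explicit recursion.

The original proof rewrites the GFOM as an approximate message passing (AMP) algorithm and applies state evolution \cite{BM11}. It then passes to an estimation problem on a tree, proves a Gaussian approximation for belief propagation, and removes auxiliary smoothness and boundedness assumptions. Montanari and Wu \cite{MW24} gave the simplest proof we know of. They keep the reduction to AMP and the state evolution theorem. In place of the tree they use a second reduction, to orthogonal AMP, and optimize over the resulting state evolutions.

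Both proofs first describe the trajectory of an arbitrary algorithm. This is hard because each query depends on $\bX$ through the earlier ones. We only ever analyze the \emph{first} query, which is a function of i.i.d.\ side information. We show that it can be removed, leaving a shorter algorithm for a problem of the same kind.

Section~\ref{sec:example} illustrates the idea. Section~\ref{sec:main} states the theorems and discusses related work. Section~\ref{sec:proof} derives the lower bounds from four lemmas. The appendices contain the remaining proofs and the matching algorithms.

\section{An example}\label{sec:example}

This section is informal. Take the matrix model with $r=1$, and write $(\Lambda,U)$ for a typical pair $(\lambda_i,u_i)$. Suppose that the first product is $\ba=\bX^\T\bb$. The entries of $\bb$ are copies of some function $B$ of $U$, which we scale so that $\E[B^2]=1$. With $\Pi=I-\bb\bb^\T/n$, we have
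\[
\bX=\Pi\bX+\tfrac1n\bb\ba^\T .
\]
The answer $\ba$ is close to $c\bth+\bg$, where $c=\E[\Lambda B]$ and $\bg$ is standard Gaussian. The remainder $\Pi\bX$ is close to $\Pi\bX'$, where $\bX'=\frac1n(\bla-c\bb)\bth^\T+\bZ'$ and $\bZ'$ is a Gaussian matrix independent of $\bg$. So we may declare $\ba$ to be side information and run the rest of the algorithm on $\bX'$. This saves one product.

Now suppose that we also answer the query $M=\E[\Lambda|U]$, whether or not the algorithm asked it. The part of $B$ orthogonal to $M$ is uncorrelated with $\Lambda$, so its answer is pure noise. The new signal is therefore $\Lambda-M$, and the signal-to-noise ratio gained is $\E[M^2]$. Neither depends on the algorithm, so there is nothing left to optimize.

\section{Main results}\label{sec:main}

The assumptions are those of \cite{CMW20}. The following two apply to both models.
\begin{itemize}
\item[\textsf{A1.}] The functions in \eqref{eq:gfom}, and $G_*$, are Lipschitz and do not depend on $n$.
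\item[\textsf{A2.}] The rows $(\theta_j,v_j)$ are i.i.d.\ copies of a square-integrable pair $(\Theta,V)\in\R^r\times\R^r$. These rows, the i.i.d.\ rows in \textsf{R1} or \textsf{M1} below, and the Gaussian matrix are mutually independent.
\end{itemize}
A \emph{loss} is a function $\ell:\R^{2r}\to\R_{\ge0}$ with $|\ell(x)-\ell(x')|\le c(1+|x|+|x'|)|x-x'|$ for some constant $c$. This class contains the quadratically-bounded losses of \cite{CMW20}. For an $r\times r$ matrix $Q\succeq0$ and an independent $G\sim\N(0,I_r)$, put
\begin{align*}
\cR_\ell(Q)&=\inf_{\hat\theta}\ \E\,\ell\big(\Theta,\hat\theta(Q^{1/2}\Theta+G,V)\big),\\
\cV_{\Theta,V}(Q)&=\E[\bar\Theta\bar\Theta^\T],\qquad\text{where }\bar\Theta=\E[\Theta\,|\,Q^{1/2}\Theta+G,V].
\end{align*}
The infimum is over measurable functions. For $r=1$ and $\tau\in(0,\infty]$, let $\mmse(\tau^2)=\E[\Theta^2]-\cV_{\Theta,V}(\tau^{-2})$.

\subsection{High-dimensional regression}

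\begin{itemize}
\item[\textsf{R1.}] The pairs $(w_i,u_i)$ are i.i.d.\ copies of a square-integrable pair $(W,U)$.
\item[\textsf{R2.}] The function $h$ is measurable, and $|h(x,w)|\le c(1+|x|+|w|)$ for some constant $c$.
\end{itemize}
Starting from $\tau_0=\infty$, define
\begin{equation}\label{eq:rec-reg}
\tilde\tau_s^2=\frac{\mmse(\tau_s^2)}{\delta},\qquad
\sigma_s^2=\frac{\E[\Theta^2]}{\delta}-\tilde\tau_s^2,\qquad
\frac1{\tau_{s+1}^2}=\frac1{\tilde\tau_s^2}\,\E\big[\E[G_1|Y,G_0,U]^2\big].
\end{equation}
Here $Y=h(\sigma_sG_0+\tilde\tau_sG_1,W)$, and $G_0,G_1$ are standard Gaussians independent of each other and of $(W,U)$.

Suppose that $\Theta$ is not a function of $V$. A Gaussian likelihood is positive everywhere, so $\mmse(\tau^2)>0$ for every $\tau>0$, and the recursion is well defined. If $\Theta$ is a function of $V$, then $\cR_\ell$ is constant, and $\tau_t$ may be given any value.

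In this model we also allow a \emph{preliminary product} $\bu^0=\bX G_0^{(1)}(\bv)$, which is passed to $F^{(1)}_s$ and $G^{(2)}_s$ as a further argument.

\begin{theorem}\label{thm:reg}
Assume \textsf{A1}, \textsf{A2}, \textsf{R1}, \textsf{R2}. Fix a loss $\ell$ and $t\ge1$.
\begin{enumerate}
\item[(a)] For every GFOM, with or without a preliminary product, $\frac1p\sum_{j}\ell(\theta_j,\hat\theta^t_j)$ converges in probability to a constant, and
\[
\lim_{n\to\infty}\frac1p\sum_{j=1}^p\ell(\theta_j,\hat\theta^t_j)\ \ge\ \cR_\ell(\tau_t^{-2}).
\]
For the squared loss, the right-hand side is $\mmse(\tau_t^2)$.
\item[(b)] For every $\epsilon>0$, some GFOM with $t$ iterations and a preliminary product has limit at most $\cR_\ell(\tau_t^{-2})+\epsilon$. If $\E[\Theta|V]=0$, the preliminary product is not needed.
\end{enumerate}
\end{theorem}

The method in (b) is an ordinary GFOM with $t+1$ iterations whose first product is zero. The statement in \cite{CMW20} does not mention the extra product, but the initialization of \eqref{eq:rec-reg} accounts for it. Appendix~\ref{app:achieve} shows by example that it cannot be dropped in general.

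\subsection{Low-rank matrix estimation}

\begin{itemize}
\item[\textsf{M1.}] The rows $(\lambda_i,u_i)$ are i.i.d.\ copies of a square-integrable pair $(\Lambda,U)\in\R^r\times\R^r$.
\end{itemize}
Define $\cV_{\Lambda,U}$ in the same way as $\cV_{\Theta,V}$. Starting from $\hat Q_0=0$, let
\begin{equation}\label{eq:rec-mat}
Q_{s+1}=\cV_{\Lambda,U}(\hat Q_s),\qquad \hat Q_{s+1}=\frac1\delta\,\cV_{\Theta,V}(Q_{s+1}).
\end{equation}

\begin{theorem}\label{thm:mat}
Assume \textsf{A1}, \textsf{A2}, \textsf{M1}. Fix a loss $\ell$ and $t\ge1$.
\begin{enumerate}
\item[(a)] For every GFOM, $\frac1p\sum_{j}\ell(\theta_j,\hat\theta^t_j)$ converges in probability to a constant, and
\[
\lim_{n\to\infty}\frac1p\sum_{j=1}^p\ell(\theta_j,\hat\theta^t_j)\ \ge\ \cR_\ell(Q_t).
\]
For the squared loss, the right-hand side is $\E|\Theta|^2-\operatorname{Tr}\cV_{\Theta,V}(Q_t)$.
\item[(b)] For every $\epsilon>0$, some GFOM with $t$ iterations has limit at most $\cR_\ell(Q_t)+\epsilon$.
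\end{enumerate}
\end{theorem}

\subsection{Discussion}

These are Theorems 1 and 2 of \cite{CMW20}, and our contribution is the proof. Besides elementary properties of Gaussian vectors and conditional expectations, it uses three facts:
\begin{itemize}
\item the weak law of large numbers;
\item the density of Lipschitz functions in $L^2(\mu)$, for a Borel probability measure $\mu$ on $\R^d$;
\item the bound $\mathbb P(\|\bZ\|_{\mathrm{op}}>2+\sqrt{p/n})\le2e^{-n/2}$, for an $n\times p$ matrix with i.i.d.\ $\N(0,1/n)$ entries \cite[Corollary 5.35]{Ver12}.
\end{itemize}
Compared with \cite{MW24}, the proof dispenses with the reduction to AMP, the state evolution theorem, the reduction to orthogonal AMP, and the optimization over algorithms. It also yields the matching algorithms, for which \cite{MW24} refers back to \cite{CMW20}. On the other hand, \cite{MW24} extends the lower bound to non-Gaussian matrices and to non-separable functions. We do not treat those extensions.

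Several ingredients come from earlier work. Splitting a Gaussian matrix along the queried directions underlies the conditioning technique of Bolthausen \cite{Bol14} and of Bayati and Montanari \cite{BM11}. We need it only for one non-adaptive query. Reeves \cite{Ree25} uses an independent copy of the matrix in a coupling proof of state evolution. Normalizing queries in $L^2$, and summarizing the answers by a sufficient statistic, are ideas used in \cite{MW24}. Adaptive queries to a spiked matrix were studied in \cite{SER18}. The lower bounds of \cite{BHSW20} use the fact that querying a Wishart matrix leaves a smaller Wishart matrix.

The programs of Section~\ref{sec:programs} are a special case of Yang's tensor programs \cite{Yan20}. Our matching algorithms query martingale increments, as does incremental AMP \cite{Mon19}. The strategy of removing the first round of a protocol, and its name, come from communication complexity \cite{MNSW98}. What we add is a family of problems that contains both models and is closed under removing the first product, in a way that makes the information gained independent of the algorithm.

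A separate line of work compares Bayes AMP with low-degree polynomials in the symmetric rank-one model \cite{MWe25,Li26,FJSW26}. We do not use those results.

\section{Proof of main results}\label{sec:proof}

All matrices below are sequences indexed by $n$, and limits are in probability. An \emph{array} is a matrix with a fixed number of columns. It is a \emph{left} array if its rows are indexed by $i\le n$, and a \emph{right} array if they are indexed by $j\le p$. For arrays we put $\|\ba\|=\|\ba\|_{\mathrm F}/\sqrt n$. For matrices with two large dimensions, $\|\cdot\|$ is the operator norm. We call an object \emph{bounded} if its norm is below some constant with probability tending to one. We write $\ba\approx\ba'$ if $\|\ba-\ba'\|\to0$, and likewise for large matrices. We have
\[
\|\bX\ba\|\le\|\bX\|\,\|\ba\|,\qquad \|\ba\bb^\T/n\|\le\|\ba\|\,\|\bb\|,\qquad \|\ba^\T\bb/n\|_{\mathrm F}\le\|\ba\|\,\|\bb\|.
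\]
Hence these products, as well as row-wise Lipschitz maps, preserve boundedness and respect $\approx$ on bounded arguments. We write $\Pi_{\bb}=I-\bb\bb^\T/n$. We enlarge the probability space when needed, which does not affect convergence in probability to a constant.

\subsection{A common form for the two models}

An \emph{instance} consists of left arrays $\bla,\bu$, right arrays $\bth,\bv$, and a matrix
\begin{equation}\label{eq:instance}
\bX\approx\frac1n\bla\bth^\T+\bZ\Big(I-\frac\kappa n\bth\bth^\T\Big),
\end{equation}
subject to three conditions.
\begin{itemize}
\item The rows of $(\bla,\bu)$ and of $(\bth,\bv)$ are i.i.d.\ copies of square-integrable pairs $(\Lambda,U)$ and $(\Theta,V)$, whose laws do not depend on $n$. Here $\Lambda,\Theta\in\R^r$, while $U$ and $V$ may have any finite dimension.
\item The entries of $\bZ$ are i.i.d.\ $\N(0,1/n)$, and $(\bla,\bu)$, $(\bth,\bv)$, $\bZ$ are independent.
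\item With $\rho=\E|\Theta|^2/\delta$, either $\kappa=0$, or else $r=1$, $\rho>0$ and $\kappa=1/\rho$.
\end{itemize}
All these objects are bounded. If $\kappa>0$, then $\bX\bth\approx\rho\bla$, and one can think of $\bX$ as a Gaussian matrix conditioned on the value of $\bX\bth$.

The matrix model is an instance with $\kappa=0$. The next lemma, proved in Appendix~\ref{app:tech}, puts regression in the same form.

\begin{lemma}\label{lem:start}
In the regression model, let $\rho_0=\E[\Theta^2]/\delta$. Put $\kappa_0=1/\rho_0$ if $\rho_0>0$, and $\kappa_0=0$ otherwise. There are arrays $\bla_0$ and $\bu_0\approx(\by,\bu)$ which, together with $\bth,\bv,\bX$, form an instance with parameter $\kappa_0$. Their rows are copies of
\[
\Lambda_0=\kappa_0R,\qquad U_0=(Y,U),
\]
where $Y=h(R,W)$ and $R\sim\N(0,\rho_0)$ is independent of $(W,U)$.
\end{lemma}

\subsection{Eliminating one product}

In the next lemma, $\Xi$ is independent of all earlier variables. The new arrays are obtained from the old ones by applying the stated formulas to each row, with independent copies of $\Xi$. In particular, $\ba$ and $\bb$ have rows that are copies of $A$ and $B$.

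\begin{lemma}\label{lem:step}
Consider any instance.

\smallskip\noindent\emph{Left step.} Let $M=\E[\Lambda|U]$. Let $B\in\R^m$ be a function of $U$ such that $\E[BB^\T]=I_m$ and $M=CB$ for a deterministic matrix $C$. Put $A=C^\T\Theta+\Xi$, where $\Xi\sim\N(0,I_m)$. There is an instance with
\[
\Lambda'=\Lambda-M,\qquad U'=(U,B),\qquad \Theta'=\Theta,\qquad V'=(V,A),
\]
and $\kappa'=\kappa$, whose matrix $\bX'$ satisfies
\begin{equation}\label{eq:left}
\bX^\T\bb\approx\ba,\qquad \bX\approx\Pi_{\bb}\bX'+\tfrac1n\bb\ba^\T .
\end{equation}

\noindent\emph{Right step.} Let $M=\E[\Theta|V]$. Let $B\in\R^m$ be a function of $V$ such that $\E[BB^\T]=\delta I_m$ and $M=CB$ for a deterministic matrix $C$. Put $A=C^\T\Lambda+\Xi$, where $\Xi\sim\N(0,I_m-\kappa C^\T C)$. Let $\rho'=\E|\Theta-M|^2/\delta$. Put $\kappa'=1/\rho'$ if $\kappa\rho'>0$, and $\kappa'=0$ otherwise. There is an instance with parameter $\kappa'$ and
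\[
\Lambda'=\Lambda-\kappa'C\Xi,\qquad U'=(U,A),\qquad \Theta'=\Theta-M,\qquad V'=(V,B),
\]
whose matrix $\bX'$ satisfies
\begin{equation}\label{eq:right}
\bX\bb\approx\ba,\qquad \bX\approx\bX'\Pi_{\bb}+\tfrac1n\ba\bb^\T .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:step}. The function $B$ only needs to be measurable, which is why no smoothness is required of the model. We allow $m=0$, in which case the step does nothing.

A \emph{chain} is a finite sequence of such steps. We attach the subscript $k$ to the objects $M,B,C,A,\Xi$ of step $k$ and to the instance it produces. The initial instance has subscript $0$.

\subsection{Eliminating all products}\label{sec:programs}

We slightly enlarge the class of algorithms, so that it is closed under the substitutions \eqref{eq:left} and \eqref{eq:right}. A \emph{program} starts from the arrays $\bu,\bv$ of an instance and performs a fixed finite list of operations, of three kinds:
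\begin{enumerate}
\item[(i)] apply a fixed Lipschitz function, row by row, to some arrays on the same side;
\item[(ii)] form $\ba(\bb^\T\bc/n)$ from arrays $\ba,\bb,\bc$, where $\bb$ and $\bc$ are on the same side;
\item[(iii)] form a \emph{left product} $\bX^\T\bc$ from a left array, or a \emph{right product} $\bX\bc$ from a right array.
\end{enumerate}
Only operations of kind (iii) count as products. The output is a right array. Every GFOM is a program.

\begin{lemma}\label{lem:elim}
Let $\hat\bth$ be the output of a program with $K$ products on some instance. There are a chain of $K$ steps from that instance, with the same left/right pattern as the products, and a Lipschitz function $\varphi$, such that $\hat\bth\approx\varphi(\bv_K)$.
\end{lemma}

\begin{proof}
Every array computed before the first product is $\approx\psi(\bu)$ or $\approx\psi(\bv)$, according to its side, for some fixed Lipschitz $\psi$. Operation (i) clearly preserves this property. So does (ii), because $\bb^\T\bc/n$ then converges to a constant by the law of large numbers. This proves the case $K=0$.

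Let $K\ge1$, and suppose that the first product is $\bX^\T\bc$, with $\bc\approx\psi(\bu)$. Let $B$ be an orthonormal basis of the span, in $L^2$, of the coordinates of $\psi(U)$ and of $\E[\Lambda|U]$. Perform the left step with this $B$. The arrays $\bu,\bv,\ba,\bb$ are blocks of columns of $\bu'$ and $\bv'$, so a program on the new instance can use them.

We have $\psi(\bu)=\bb D$ for a deterministic $D$. By \eqref{eq:left}, the first product is $\approx\ba D$, which is an operation of kind (i). Each later product can be replaced using
\begin{align*}
\bX\bc&\approx\bX'\bc-\bb(\bb^\T\bX'\bc/n)+\bb(\ba^\T\bc/n),\\
\bX^\T\bc&\approx(\bX')^\T\big(\bc-\bb(\bb^\T\bc/n)\big)+\ba(\bb^\T\bc/n).
\end{align*}
Each right-hand side takes one product with $\bX'$, of the same type as the product it replaces. We obtain a program with $K-1$ products on the new instance, whose output is $\approx\hat\bth$.

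If the first product is a right product, argue in the same way with $V$ and $\E[\Theta|V]$, scale the basis by $\sqrt\delta$, and use \eqref{eq:right}. The lemma follows by induction on $K$.
\end{proof}

\subsection{The lower bound}

It remains to determine how informative $V_K$ is. The answer is the same for all programs. From now on chains start from one of the two models, and $\Theta$ is the signal of that model.

\begin{lemma}\label{lem:info}
Consider a chain of $K$ alternating steps that ends with a left step, where $K=2t$ in regression and $K=2t-1$ in the matrix model. For every choice of $B_1,\dots,B_K$,
\[
\inf_{\varphi\ \mathrm{measurable}}\E\,\ell(\Theta,\varphi(V_K))=
\begin{cases}\cR_\ell(\tau_t^{-2})&\text{in regression,}\\ \cR_\ell(Q_t)&\text{in the matrix model.}\end{cases}
\]
\end{lemma}

This statement does not involve $n$. It is proved in Appendix~\ref{app:info}.

\begin{proof}[Proof of Theorems \ref{thm:reg}(a) and \ref{thm:mat}(a)]
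In regression we may assume that there is a preliminary product, possibly zero. We may also replace $(\by,\bu)$ by the array $\bu_0$ of Lemma~\ref{lem:start}, since programs respect $\approx$. In both models, Lemma~\ref{lem:elim} gives $\hat\bth^t\approx\varphi(\bv_K)$ for a chain as in Lemma~\ref{lem:info}. By the Cauchy--Schwarz inequality, there is a constant $c$ such that all right arrays $\ba,\ba'$ with $r$ columns satisfy
\begin{equation}\label{eq:loss}
\frac1p\sum_{j=1}^p|\ell(\theta_j,a_j)-\ell(\theta_j,a'_j)|\le c\,\big(1+\|\bth\|+\|\ba\|+\|\ba'\|\big)\,\|\ba-\ba'\|.
\end{equation}
The rows of $(\bth,\bv_K)$ are i.i.d.\ and square-integrable. Therefore, by the law of large numbers,
\[
\frac1p\sum_{j=1}^p\ell(\theta_j,\hat\theta_j^t)\ \to\ \E\,\ell(\Theta,\varphi(V_K)).
\]
Lemma~\ref{lem:info} bounds this constant from below.
\end{proof}

Part (b) of both theorems is proved in Appendix~\ref{app:achieve}, using the chain that answers only the queries $M_k$.

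\appendix

\section{Technical lemmas}\label{app:tech}

\begin{lemma}\label{lem:split}
Let $\bZ\in\R^{n\times p}$ have i.i.d.\ $\N(0,1/n)$ entries and be independent of a $\sigma$-field $\cG$. Let $\be$ be a $\cG$-measurable left array with $\be^\T\be/n\to I$. There are an array $\bg$ with i.i.d.\ $\N(0,1)$ entries and a matrix $\bZ'$ distributed as $\bZ$, such that $\bg,\bZ',\cG$ are independent and
\[
\bZ^\T\be=\bg\,(\be^\T\be/n)^{1/2}\approx\bg,\qquad \Pi_{\be}\bZ\approx\Pi_{\be}\bZ'.
\]
For a right array $\be$, the same holds with $\bZ$ and $\bZ'$ transposed.
\end{lemma}

\begin{proof}
Take a polar decomposition $\be=\sqrt n\,\bO(\be^\T\be/n)^{1/2}$, where $\bO$ is $\cG$-measurable and $\bO^\T\bO=I$. Let $\tilde\bZ$ be a copy of $\bZ$ independent of everything else, and set
\[
\bg=\sqrt n\,\bZ^\T\bO,\qquad \bZ'=(I-\bO\bO^\T)\bZ+\bO\bO^\T\tilde\bZ .
\]
Given $\cG$, the matrices $\bO^\T\bZ$ and $(I-\bO\bO^\T)\bZ$ are independent Gaussians. So, given $\cG$, the matrices $\bg$ and $\bZ'$ are independent and have the stated laws. Finally $\Pi_{\be}\approx I-\bO\bO^\T$, and this projection annihilates $\bZ-\bZ'$. The proof for right arrays is identical.
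\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:start}]
If $\rho_0=0$, then $\bth=0$, and we take $\bla_0=0$, $\bu_0=(\by,\bu)$, $\bZ=\bX$. Otherwise let $s=\sqrt{\rho_0}$. Apply Lemma~\ref{lem:split} to $\bX$, with $\be=\bth/s$ and $\cG=\sigma(\bth,\bv,\bw,\bu)$. Then
\[
\bX=\tfrac1n(\bX\be)\be^\T+\bX\Pi_{\be}\approx\tfrac1n(\bg/s)\bth^\T+\bZ'\Pi_{\be}.
\]
This is \eqref{eq:instance} with $\bla_0=\bg/s$. Put $\bu_0=(h(s\bg,\bw),\bu)$.

It remains to show that $\by\approx h(s\bg,\bw)$. We have exactly $\bX\bth=s_n\bg$, where $s_n=\|\bth\|\to s$. Hence
\[
\E\big[\|\by-h(s\bg,\bw)\|^2\,\big|\,\bth\big]=\Delta(s_n)^2,\qquad \Delta(x):=\|h(xG,W)-h(sG,W)\|_{L^2},
\]
with $G\sim\N(0,1)$ independent of $W$. By Markov's inequality, it suffices to show that $\Delta(x)\to0$ as $x\to s$.

Fix $\eta>0$. By \textsf{R2}, there is a Lipschitz $\tilde h$ with $\|(h-\tilde h)(2sG,W)\|_{L^2}\le\eta$. For $x\in[s/2,2s]$, the density of $xG$ is at most four times that of $2sG$. Thus $\Delta(x)\le4\eta+\Lip(\tilde h)|x-s|$ on this interval. Let $x\to s$, and then $\eta\to0$.
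\end{proof}

\section{Proof of the elimination step (Lemma \ref{lem:step})}\label{app:step}

We apply Lemma~\ref{lem:split} with $\cG=\sigma(\bla,\bu,\bth,\bv)$. The copies of $\Xi$ are built from the rows of $\bg$. The matrix $\bX'$ is defined as the right-hand side of \eqref{eq:instance}, evaluated at $\bla',\bth',\kappa',\bZ'$. Since $\bg,\bZ',\cG$ are independent, the primed objects form an instance. We have to check \eqref{eq:left} and \eqref{eq:right}.

\paragraph{Left step.}
Take $\be=\bb$, and let the rows of $\bg$ be the copies of $\Xi$. By the law of large numbers, $\bla^\T\bb/n\to\E[\Lambda B^\T]=\E[MB^\T]=C$ and $\bth^\T\bg/n\to0$. Therefore
\[
\bX^\T\bb\approx\bth C+\Big(I-\frac\kappa n\bth\bth^\T\Big)\bg\approx\bth C+\bg=\ba .
\]
Next, $\bla-\bla'=\bb C^\T$ and $\Pi_{\bb}\bb\approx0$, so $\Pi_{\bb}\bla\approx\Pi_{\bb}\bla'$. Together with $\Pi_{\bb}\bZ\approx\Pi_{\bb}\bZ'$, this gives $\Pi_{\bb}\bX\approx\Pi_{\bb}\bX'$. Now \eqref{eq:left} follows from the identity $\bX=\Pi_{\bb}\bX+\bb(\bX^\T\bb)^\T/n$.

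\paragraph{Right step.}
Here $\bb^\T\bb/n\to I$ and $\bth^\T\bb/n\to\E[\Theta B^\T]/\delta=C$. If $\kappa=0$, the preceding argument applies to $\bX^\T$.

Assume then that $\kappa=1/\rho$. Since $\E[\Theta'|V]=0$, we have $\E[B\Theta']=0$ and $CC^\T=\rho-\rho'$. Take $\be=(\bb,\bth'/\sqrt{\rho'})$ if $\rho'>0$. If $\rho'=0$, then $\bth'=0$, and we take $\be=\bb$. In both cases $\be^\T\be/n\to I$. Also, $\bth'$ and $\bth=\bb C^\T+\bth'$ are fixed linear combinations of the columns of $\be$.

We can thus write $\bb-\kappa\bth C=\be L$ with $L$ deterministic. Taking the limit of the Gram matrix on each side gives
\[
L^\T L=I-2\kappa C^\T C+\kappa^2\rho\,C^\T C=I-\kappa C^\T C .
\]
So the rows of $\bxi=\bg L$ serve as the copies of $\Xi$, and
\[
\bX\bb\approx\bla C+\bZ(\bb-\kappa\bth C)\approx\bla C+\bxi=\ba .
\]
As before, it remains to show that $\bX\Pi_{\bb}\approx\bX'\Pi_{\bb}$. We treat the two terms of $\Pi_{\bb}=\Pi_{\be}+\kappa'\bth'(\bth')^\T/n$ separately. Since $\Pi_{\be}\bth\approx0$ and $\Pi_{\be}\bth'\approx0$,
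\[
\bX\Pi_{\be}\approx\bZ\Pi_{\be}\approx\bZ'\Pi_{\be}\approx\bX'\Pi_{\be}.
\]
The second term is present only if $\rho'>0$. In that case
\[
\bX\bth'=\bX\bth-\bX\bb C^\T\approx\rho\bla-(\bla C+\bxi)C^\T=\rho'\bla-\bxi C^\T=\rho'\bla'\approx\bX'\bth'.
\]
This proves \eqref{eq:right}.\qed

\section{Proof of the formula for the Bayes risk (Lemma \ref{lem:info})}\label{app:info}

Consider any chain. Realize its variables on one probability space, with the $\Xi_k$ independent of each other and of the variables of the model. Let $S_k$ be the sum of the $M_j$ over the left steps $j\le k$, and let $T_k$ be the sum over the right steps $j\le k$. Then $S_k$ is a function of $U_k$, $T_k$ is a function of $V_k$, and $\Theta_k=\Theta-T_k$.

Both sums have martingale increments. For $j<k$,
\begin{equation}\label{eq:mart}
\E[M_k|U_j]=0\ \text{ if $j,k$ are left steps},\qquad \E[M_k|V_j]=0\ \text{ if $j,k$ are right steps}.
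\end{equation}
To see this, let $j$ be a left step, so that $\E[\Lambda_j|U_j]=0$. The identity $\E[\Lambda_k|U_j]=0$ persists for $k>j$. Indeed, a right step adds independent centered noise, and a left step subtracts $M_k$, where $\E[M_k|U_j]=\E[\Lambda_{k-1}|U_j]=0$. The argument on the other side is the same. It follows that
\begin{equation}\label{eq:P}
P_k:=\sum_{\text{left }j\le k}C_jC_j^\T=\E[S_kS_k^\T],\qquad
\hat P_k:=\sum_{\text{right }j\le k}C_jC_j^\T=\frac1\delta\E[T_kT_k^\T].
\end{equation}

By induction on $k$, observing $V_k$ is equivalent to observing $V$ and, for each left step $j\le k$, the variable
\[
\tilde A_j:=A_j+C_j^\T T_{j-1}=C_j^\T\Theta+\Xi_j .
\]
The likelihood of $\Theta=\vartheta$ is proportional to $\exp\big(\vartheta^\T\sum_jC_j\tilde A_j-\frac12\vartheta^\T P_k\vartheta\big)$. The statistic $\sum_jC_j\tilde A_j$ equals $P_k\Theta$ plus independent $\N(0,P_k)$ noise. So the posterior of $\Theta$, as a random measure, has the same law as the posterior given $(P_k^{1/2}\Theta+G,V)$. The Bayes risk is the expectation of the infimum of the posterior risk. Hence
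\begin{equation}\label{eq:risk}
\inf_\varphi\E\,\ell(\Theta,\varphi(V_k))=\cR_\ell(P_k).
\end{equation}
After a right step $k$ we have $\E[\Theta_k|V_k]=0$, that is, $T_k=\E[\Theta|V_k]$. Thus
\begin{equation}\label{eq:after-right}
\hat P_k=\frac1\delta\cV_{\Theta,V}(P_k)\qquad\text{after a right step.}
\end{equation}
It remains to compute $P_k$ after a left step.

\subsection{Low-rank matrix estimation}

Here every $\kappa_k$ is zero, so the two sides play symmetric roles. Observing $U_k$ is equivalent to observing $U$ and $C_j^\T\Lambda+\Xi_j$ for the right steps $j\le k$. After a left step, $S_k=\E[\Lambda|U_k]$, and hence $P_k=\cV_{\Lambda,U}(\hat P_k)$. Left steps do not change $\hat P$, right steps do not change $P$, and $\hat P_0=0$. Together with \eqref{eq:after-right}, this is the recursion \eqref{eq:rec-mat}. So $P_{2t-1}=Q_t$ for the chain of the lemma, and \eqref{eq:risk} gives the claim.

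\subsection{High-dimensional regression}

If $\Theta$ is a function of $V$, then $\cR_\ell$ is constant and \eqref{eq:risk} suffices. Otherwise $\rho_k=\E[(\Theta-T_k)^2]/\delta\ge\mmse(1/P_k)/\delta>0$, so $\kappa_k=1/\rho_k$ for every $k$. When $T_k$ is the posterior mean we have equality:
\begin{equation}\label{eq:rho}
\rho_k=\frac1\delta\mmse(1/P_k)\qquad\text{after a right step.}
\end{equation}

Recall $R$ and $Y=h(R,W)$ from Lemma~\ref{lem:start}. We claim that the right steps reveal Gaussian components of $R$. Precisely, there are a deterministic vector $\beta_k$, a standard Gaussian vector $\Gamma_k$, and $R_k\sim\N(0,\rho_k)$, such that $\Gamma_k,R_k,(W,U)$ are independent and
\begin{equation}\label{eq:inv}
R=\beta_k^\T\Gamma_k+R_k,\qquad \Lambda_k=\frac{R_k}{\rho_k}-S_k,\qquad \sigma(U_k)=\sigma(Y,U,\Gamma_k).
\end{equation}
For $k=0$, take $R_0=R$ and $\Gamma_0$ empty. A left step preserves \eqref{eq:inv} with only $S$ changed.

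At a right step $k$, we have $S_k=S_{k-1}$. Given $U_{k-1}$, the new observation $A_k$ is equivalent to
\[
\gamma:=A_k+C_k^\T S_{k-1}=C_k^\T R_{k-1}/\rho_{k-1}+\Xi_k .
\]
The pair $(\gamma,R_{k-1})$ is centered, jointly Gaussian, and independent of $(\Gamma_{k-1},W,U)$. Since $\Xi_k$ has covariance $I-C_k^\T C_k/\rho_{k-1}$, we get $\E[\gamma\gamma^\T]=I$ and $\E[R_{k-1}\gamma^\T]=C_k$. Consequently
\[
R_k:=R_{k-1}-C_k\gamma=\frac{\rho_k}{\rho_{k-1}}R_{k-1}-C_k\Xi_k
\]
is independent of $\gamma$ and has variance $\rho_{k-1}-C_kC_k^\T=\rho_k$. Dividing the last display by $\rho_k$ reproduces the update $\Lambda_k=\Lambda_{k-1}-\kappa_kC_k\Xi_k$. So \eqref{eq:inv} holds with $\Gamma_k=(\Gamma_{k-1},\gamma)$.

After a left step, $\E[\Lambda_k|U_k]=0$, and \eqref{eq:inv} gives $S_k=\E[R_k|Y,U,\Gamma_k]/\rho_k$. Write $R_k=\sqrt{\rho_k}\,G_1$ and $\beta_k^\T\Gamma_k=\sqrt{\rho_0-\rho_k}\,G_0$, taking an independent $G_0$ if $\beta_k=0$. The part of $\Gamma_k$ orthogonal to $\beta_k$ is independent of $(G_0,G_1,W,U)$, so it can be dropped from the conditioning. By \eqref{eq:P},
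\begin{equation}\label{eq:after-left}
P_k=\frac1{\rho_k}\E\big[\E[G_1|Y,G_0,U]^2\big],\qquad Y=h\big(\sqrt{\rho_0-\rho_k}\,G_0+\sqrt{\rho_k}\,G_1,W\big).
\end{equation}
The chain of the lemma starts with a right step, and $P_0=0$. Equations \eqref{eq:rho} and \eqref{eq:after-left} are then the recursion \eqref{eq:rec-reg}, with $P_{2s}=\tau_s^{-2}$ and $\rho_{2s+1}=\rho_{2s+2}=\tilde\tau_s^2$. Now \eqref{eq:risk} gives the claim.\qed

\section{Achieving the bound}\label{app:achieve}

We prove part (b) of both theorems. Take the chain of Lemma~\ref{lem:info} in which $B_k$ is a basis of the span of the coordinates of $M_k$ alone, normalized as in Lemma~\ref{lem:step}. Then $B_k$ has at most $r$ coordinates and is a linear function of $M_k$. By \eqref{eq:mart} and the law of large numbers, $\bb_j^\T\bb_k/n\to0$ whenever $j<k$ are steps of the same type. We show that a GFOM can compute $\bv_K$ to any accuracy.

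\paragraph{Each answer costs one product with the original matrix.}
We claim that there are deterministic matrices $D_k$ such that
\begin{equation}\label{eq:reverse}
\ba_k\approx\bX^\T\bb_k-\bv_{k-1}D_k\ \text{ at a left step},\qquad
\ba_k\approx\bX\bb_k-\bu_{k-1}D_k\ \text{ at a right step}.
\end{equation}
Let $k$ be a left step. We show, for $j=k-1,\dots,0$, that $\bX_j^\T\bb_k\approx\ba_k+\bv_{k-1}D$ for some deterministic $D$ depending on $j$. For $j=k-1$ this is \eqref{eq:left}, with $D=0$. Assume it for some $j\ge1$. If step $j$ is a left step, then \eqref{eq:left} and $\bb_j^\T\bb_k/n\to0$ give $\bX_{j-1}^\T\bb_k\approx\bX_j^\T\bb_k$. If it is a right step, then \eqref{eq:right} gives
\[
\bX_{j-1}^\T\bb_k\approx\bX_j^\T\bb_k+\bb_j\cdot\tfrac1n\big(\ba_j^\T\bb_k-\bb_j^\T\bX_j^\T\bb_k\big).
\]
Here $\bb_j$ is a block of $\bv_{k-1}$. Its coefficient converges to a constant, by the induction hypothesis and the law of large numbers. This proves the first half of \eqref{eq:reverse}. The second half follows by transposition.

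\paragraph{Lipschitz approximation.}
We claim that, for each $k\le K$ and $\eta>0$, the first $k$ products of some GFOM yield arrays $\tilde\bu,\tilde\bv$ with
\[
\|\tilde\bu-\bu_k\|+\|\tilde\bv-\bv_k\|\le\eta\qquad\text{with probability tending to one.}
\]
Here $\tilde\bu$ and $\tilde\bv$ are row-wise Lipschitz functions of the inputs and iterates on their respective sides. For $k=0$ take the inputs themselves, using Lemma~\ref{lem:start} in regression.

Let $k\ge1$ be a left step; right steps are symmetric. Choose a Lipschitz $\psi$ with $\|\psi(U_{k-1})-B_k\|_{L^2}<\eta$. Then take $\tilde\bu,\tilde\bv$ from the claim for $k-1$, with accuracy $\eta/(1+\Lip(\psi))$. Put $\tilde\bb=\psi(\tilde\bu)$. Let the next iterate be $\bX^\T\tilde\bb$, padded with zero columns to width $r$, and put $\tilde\ba=\bX^\T\tilde\bb-\tilde\bv D_k$. With probability tending to one, $\|\tilde\bb-\bb_k\|\le2\eta$ by the law of large numbers, and $\|\tilde\ba-\ba_k\|\le c\eta$ by \eqref{eq:reverse}. The constant $c$ depends only on $D_k$ and on the bound for $\|\bX\|$. Since $\eta$ is arbitrary, the arrays $(\tilde\bu,\tilde\bb)$ and $(\tilde\bv,\tilde\ba)$ prove the claim for $k$.

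\paragraph{The output.}
The infimum in Lemma~\ref{lem:info} does not change if $\varphi$ is required to be Lipschitz. Indeed, let $\varphi$ have finite risk. The risk of $\varphi\mathbf 1\{|\varphi|\le N\}$ tends to that of $\varphi$ as $N\to\infty$, by dominated convergence with bound $\ell(\Theta,\varphi(V_K))+\ell(\Theta,0)$. A bounded function is an $L^2$ limit of Lipschitz functions, and the risk is continuous in $L^2$ by the Cauchy--Schwarz inequality.

Choose a Lipschitz $\varphi$ whose risk is within $\epsilon/2$ of the infimum. Output $\varphi(\tilde\bv)$, where $\tilde\bv$ approximates $\bv_K$ to accuracy $\eta$. The limiting loss exists by part (a). By \eqref{eq:loss}, it is within $\epsilon$ of the infimum when $\eta$ is small.

In regression, the first step of the chain is the preliminary product. If $\E[\Theta|V]=0$, then $M_1=0$ and this step is empty. This completes the proof of Theorems~\ref{thm:reg} and~\ref{thm:mat}.\qed

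\paragraph{The preliminary product is needed in general.}
Take $\delta=1$, $\Theta\sim\N(1,1)$, $W\sim\N(0,1)$, $U=V=0$ and $h(x,w)=x+w$. The recursion \eqref{eq:rec-reg} gives $\tau_1^2=2$, so the bound for $t=1$ and the squared loss is $2/3$. A GFOM with one iteration and no preliminary product leads, by Lemma~\ref{lem:elim}, to a chain with a single left step. Equation \eqref{eq:after-left}, with $\rho_1=\rho_0=2$, gives $P_1=1/3$. By \eqref{eq:risk}, the limiting squared error of such a method is at least $3/4$.

\begin{thebibliography}{MNSW98}

\bibitem[BHSW20]{BHSW20}
M.~Braverman, E.~Hazan, M.~Simchowitz and B.~Woodworth.
The gradient complexity of linear regression.
\emph{Conference on Learning Theory}, 2020. arXiv:1911.02212.

\bibitem[BM11]{BM11}
M.~Bayati and A.~Montanari.
The dynamics of message passing on dense graphs, with applications to compressed sensing.
\emph{IEEE Transactions on Information Theory}, 57:764--785, 2011.

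\bibitem[Bol14]{Bol14}
E.~Bolthausen.
An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model.
\emph{Communications in Mathematical Physics}, 325:333--366, 2014.

\bibitem[CMW20]{CMW20}
M.~Celentano, A.~Montanari and Y.~Wu.
The estimation error of general first order methods.
\emph{Conference on Learning Theory}, 2020. arXiv:2002.12903.

\bibitem[FJSW26]{FJSW26}
D.~Fu, C.~Jones, Y.~Sohn and A.~S.~Wein.
Degree-$o(n)$ optimality of approximate message passing.
arXiv:2611.35830, 2026.

\bibitem[Li26]{Li26}
Z.~Li.
Almost sharp equivalence between approximate message passing and low-degree polynomials.
arXiv:2609.06988, 2026.

\bibitem[MNSW98]{MNSW98}
P.~B.~Miltersen, N.~Nisan, S.~Safra and A.~Wigderson.
On data structures and asymmetric communication complexity.
\emph{Journal of Computer and System Sciences}, 57:37--49, 1998.

\bibitem[Mon19]{Mon19}
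A.~Montanari.
Optimization of the Sherrington--Kirkpatrick Hamiltonian.
\emph{IEEE Symposium on Foundations of Computer Science}, 2019.

\bibitem[MW24]{MW24}
A.~Montanari and Y.~Wu.
Statistically optimal first order algorithms: a proof via orthogonalization.
\emph{Information and Inference}, 2024. arXiv:2201.05101.

\bibitem[MWe25]{MWe25}
A.~Montanari and A.~S.~Wein.
Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation.
\emph{Probability Theory and Related Fields}, 2025.

\bibitem[Ree25]{Ree25}
G.~Reeves.
Dimension-free bounds for generalized first-order methods via Gaussian coupling.
arXiv:2508.10782, 2025.

\bibitem[SER18]{SER18}
M.~Simchowitz, A.~El~Alaoui and B.~Recht.
Tight query complexity lower bounds for PCA via finite sample deformed Wigner law.
\emph{ACM Symposium on Theory of Computing}, 2018. arXiv:1804.01221.

\bibitem[Ver12]{Ver12}
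R.~Vershynin.
Introduction to the non-asymptotic analysis of random matrices.
In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.

\bibitem[Yan20]{Yan20}
G.~Yang.
Tensor programs III: neural matrix laws.
arXiv:2009.10685, 2020.

\end{thebibliography}

\end{document}
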